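# Convergence of Gradient Descent Stochastic Algorithms without Assumptions on the Critical Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Shapiro and Wardi for sample-path gradient descent requires a continuously differentiable limiting function with finitely many critical values. This paper extends it to differences of convex functions, with no smoothness and no condition on the critical values. In dimension $d$, if the stepsizes are $O(k^{-\gamma})$ with $\gamma>1-1/(d+\sqrt{2d}+5)$, then with probability one the function values converge and all accumulation points are stationary, however slowly the sample grows. If $\gamma<1-1/(d-d_0)$, where $d_0$ is an absolute constant, both conclusions can fail, even for exact gradient descent on a continuously differentiable function of this class. The critical stepsize exponent is therefore $1-1/d+O(d^{-3/2})$.

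**Key Words.** Gradient descent, sample-path optimization, differences of convex functions, critical values, stepsizes.

## 1. Introduction

Convergence proofs for simulation-based gradient methods usually show that the performance function decreases away from its stationary points. This leaves open the possibility that the iterates climb slowly along the stationary set and then descend again. Such behavior is normally excluded by an assumption on the critical values, which is hard to verify when the function is an unknown expectation. This paper determines, to leading order in the dimension, how fast the stepsizes must decrease for that assumption to become unnecessary.

Let $\Theta\subset\mathbb R^d$ be compact and convex, and let $f$ be the limit of a sequence of approximating functions $f_k$. Shapiro and Wardi (Ref. 1) studied the algorithm

$$\theta_{k+1}=\theta_k-a_kg_k, \tag{1}$$

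where $a_k>0$ and $g_k$ belongs to the Clarke generalized gradient $\partial f_k(\theta_k)$ (Ref. 2). They assumed that the iterates stay in $\Theta$, that $f$ is continuously differentiable, that $\partial f_k\to\nabla f$ uniformly, that $a_k\|g_k\|\to0$, and that $\sum a_k=\infty$. Their Theorem 2.1 states that, if $f$ has finitely many critical values, then all accumulation points are stationary and lie on one level of $f$. They expected that this last hypothesis could be weakened.

We replace it by a hypothesis that holds trivially at noncritical levels. At a critical level, it requires a summability condition and that $f$ be locally a difference of convex functions (a DC function). The DC class contains convex functions and functions with Lipschitz gradients, and it is closed under sums, products, maxima, minima, and composition (Ref. 3). It thus includes max-plus recursions with smooth service times and smooth losses of rectifier networks. It is also closed under expectation, provided the convex parts are integrable.

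Let $\gamma_d$ be the infimum of the exponents $\gamma$ such that $a_k=O(k^{-\gamma})$ guarantees convergence for all the DC problems of Section 3. We prove, for $d\ge d_0+2$, that

$$1-\frac1{d-d_0}\ \le\ \gamma_d\ \le\ 1-\frac1{d+\sqrt{2d}+5}. \tag{2}$$

The upper bound holds in every dimension.

We next relate this to earlier work. The general convergence theorems obtained since Ref. 1 allow nonsmooth functions and noise, but they require the set of critical values to have empty interior (Refs. 4–7). That condition holds for sufficiently smooth functions (see Ref. 8) and for definable functions (Ref. 6). Bolte, Le, and Pauwels (Ref. 7) verify it for expectations whose integrand and density are semialgebraic. For general distributions, they obtain stationarity only of the so-called essential accumulation points.

The condition is known to be unnecessary when a one-sided quadratic bound is available. This covers Lipschitz gradients (Ref. 9) and weakly convex functions (Ref. 10), with square-summable stepsizes. It also covers the upper-$C^2$ integrands of Atenas et al. (Ref. 11), who use a line search and allow arbitrarily slow sample growth. A DC function need not admit a quadratic bound on either side, and (2) shows that square summability is then insufficient.

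For definable functions, Lai and Song (Ref. 12) and Chzhen and Schechtman (Ref. 13) obtain quantitative estimates by dividing the trajectory according to the strata that it visits. Our division of the trajectory is in the same spirit. Since no strata are available, we count volumes of sets of subgradients, an idea that goes back to Aleksandrov. On the negative side, Whitney's function (Ref. 14) leads to nonstationary recurrence for perturbed gradient flows (Ref. 15), and Ríos-Zertuche (Ref. 16) constructed pathological subgradient sequences for path-differentiable functions. We know of no published version of either inequality in (2).

Section 2 proves the deterministic convergence theorem and the estimate on which it rests. Section 3 treats the sampling algorithms, Section 4 constructs the counterexample, and Section 5 gives conclusions.

## 2. Convergence Results

This section concerns a single realization of (1). Put $t_1=0$ and $t_{k+1}=t_k+a_k$, and let $\theta(t)$ be the piecewise linear curve with $\theta(t_k)=\theta_k$. We say that step $k$ *meets* an interval $J$ if $[t_k,t_{k+1}]\cap J\ne\varnothing$. For a convex function $\varphi$ on $\Theta$, write

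$$\partial_\delta\varphi(x)=\{p:\ \varphi(y)\ge\varphi(x)+p^T(y-x)-\delta,\ \forall y\in\Theta\}.$$

Throughout the paper,

$$\mu=d+\sqrt{2d}+2.$$

**Assumption 2.1.** The iterates stay in the compact convex set $\Theta$, and $f$ is Lipschitz on $\Theta$. There is a set-valued map $D$ on $\Theta$, with compact graph and nonempty convex values, such that along every Lipschitz curve $x(\cdot)$ in $\Theta$, for almost every $t$,

$$(f\circ x)'(t)=v^Tx'(t),\qquad\text{for all } v\in D(x(t)).$$

This chain rule is the conservativity property of Ref. 17. It holds with $D=\{\nabla f\}$ if $f$ is continuously differentiable. It also holds if $f=\varphi-\psi$, with $\varphi,\psi$ convex and Lipschitz, and $D\subset\partial\varphi-\partial\psi$, as is seen by applying the subgradient inequality on both sides of $t$. Put

$$S=\{\theta\in\Theta:0\in D(\theta)\},\qquad S_c=\{\theta\in S:f(\theta)=c\}.$$

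**Assumption 2.2.** $a_k\|g_k\|\to0$ and $\sum a_k=\infty$.

**Assumption 2.3.** We have $g_k=v_k+w_k$, where the distance from $(\theta_k,v_k)$ to the graph of $D$ tends to zero, and $W([m,m+1])\to0$ as $m\to\infty$. Here, $W(J)$ is the maximum of $\|\sum_{k=i}^ja_kw_k\|$ over the steps $i\le j$ that meet $J$.

**Assumption 2.4.** For each $c$ in a dense subset of $\mathbb R$, there are a relatively open, possibly empty set $U\supset S_c$ and convex Lipschitz functions $\varphi,\psi$ on $\Theta$ such that:

(i) $f=\varphi-\psi$ on $U$;

(ii) whenever $\theta_k\in U$, we have $g_k=p_k-q_k+e_k$, where the vectors $p_k\in\partial_{\epsilon_k}\varphi(\theta_k)$ and $q_k\in\partial_{\epsilon_k}\psi(\theta_k)$ are bounded and $\sum_{\theta_k\in U}a_k\|e_k\|<\infty$;

(iii) $\sum_m\delta_m^{1/\mu}<\infty$, where $\delta_m$ is the maximum of $a_k\|g_k\|+\epsilon_k$ over the steps that meet $[m,m+1]$ and have $\theta_k\in U$, with $\max\varnothing=0$.

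**Theorem 2.1.** Under Assumptions 2.1–2.4, $f(\theta_k)$ converges to a number $c$, and every accumulation point of $\{\theta_k\}$ belongs to $S_c$.

**Remark 2.1.** If $f(S)$ has empty interior, then Assumption 2.4 holds with $U=\varnothing$. Hence, the theorem contains Theorem 2.1 of Ref. 1 and its extension to such functions. If $f$ is DC on $\Theta$, we may take $U=\Theta$, and nothing is required of $S$. To interpret (iii), suppose that $a_k=O(k^{-\gamma})$ with $0<\gamma<1$. Then $t_{k+1}=O(k^{1-\gamma})$, so

$$k^{-\gamma}=O(m^{-\gamma/(1-\gamma)}),\qquad\text{if step $k$ meets }[m,m+1]. \tag{3}$$

If also $g_k$ is bounded and $\epsilon_k=O(k^{-\gamma})$, then (iii) holds for $\gamma>1-1/(\mu+1)$.

The proof of the theorem depends on the following bound on the possible ascent.

**Proposition 2.1.** Let $\varphi,\psi$ be convex and $L$-Lipschitz on $\Theta$, and let $f=\varphi-\psi$. Let $x:[0,T]\to\Theta$ be absolutely continuous, with $x'=q-p+e$ almost everywhere. Suppose that $p,q$ are measurable and bounded in norm by $L$, and that $p(t)\in\partial_\delta\varphi(x(t))$ and $q(t)\in\partial_\delta\psi(x(t))$ for all $t$. Then,

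$$f(x(T))-f(x(0))\le C\delta^{1/\mu}T^{1-1/\mu}+6L\int_0^T\|e\|\,dt, \tag{4}$$

where $C$ depends only on $d$ and $L$.

We need two lemmas. The *core* of a convex body is its image under the homothety of ratio $1/2$ about its centroid.

**Lemma 2.1.**

(a) If an affine function $\ell$ is nonnegative on a convex body $K\subset\mathbb R^d$, then $\max_K\ell\le2(d+1)\ell(z)$ for every $z$ in the core of $K$.

(b) If $Z\subset Z'$ are convex bodies symmetric about $0$, then $Z'\subset d\,(\operatorname{vol}Z'/\operatorname{vol}Z)\,Z$.

**Proof.** The centroid $b$ satisfies $K-b\subset-d(K-b)$ (Ref. 18). Hence $\max_K\ell\le(d+1)\ell(b)$, while $\ell(z)\ge\ell(b)/2$. For (b), let $w,w'$ be the widths of $Z,Z'$ in some direction, and let $A$ be the largest volume of a section of $Z'$ orthogonal to it. Then $\operatorname{vol}Z\le wA$, and an inscribed double cone gives $\operatorname{vol}Z'\ge w'A/d$. This bounds $w'/w$ in every direction. □

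Until Proposition 2.1 is proved, we take $\delta>0$ and, by rescaling time and $f$, $L=1$. The letter $C$ denotes constants depending only on $d$, and $B$ is the unit ball. Fix a small $\varepsilon>0$, and put

$$r=\lceil\sqrt{2d}\,\rceil,\qquad \Lambda=\varepsilon^{-1/r}.$$

For an interval $J=[\alpha,\beta]$ of length $|J|>0$, let $\omega(J)$ be the diameter of $x(J)$, and define

$$A_\sigma(J)=f(x(\beta))-f(x(\alpha))-6\int_J\|e\|+\sigma\|x(\beta)-x(\alpha)\|.$$

Define $E_\sigma(J)$ in the same way, with $\sigma\omega(J)$ as the last term. Then $A_\sigma$ is subadditive under partitions, and $A_\sigma\le E_\sigma\le3\omega-6\int\|e\|$ for $\sigma\le1$. Let $\bar g_J$ be the mean of $p-q$ over $J$. If $\sigma\le1$ and $E_\sigma(J)>0$, then $\int_J\|e\|\le\omega(J)/2$, and consequently

$$\omega(J)\le4|J|,\qquad \|\bar g_J\|\le3\omega(J)/(2|J|). \tag{5}$$

Let $P_J,Q_J$ be the closed convex hulls of $p(J),q(J)$, and set

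$$K_J=P_J+Q_J,\qquad K_J^+=K_J+(\varepsilon/\Lambda)B,\qquad Z(J,\sigma)=\Lambda\big[\sigma^{-1}(K_J-K_J)\cap B\big]+B.$$

We use two measures of size,

$$V(J)=\frac{\operatorname{vol}K_J^+}{\operatorname{vol}((\varepsilon/\Lambda)B)},\qquad \Pi(J,\sigma)=\frac{\operatorname{vol}Z(J,\sigma)}{\sigma\operatorname{vol}B}.$$

Roughly, $V$ counts distinguishable subgradients, and $\Pi$ records the directions in which they vary by $\sigma$ or more.

Fix an interval $I$ and $\sigma\in[\varepsilon,1]$. For $J\subset I$, put $\eta(J)=\max\{\sigma|J|,\omega(J)\}$ and $s(J)=\eta(J)/|J|$. Call $J$ *large* if

$$\eta(J)>\delta\quad\text{and}\quad\Pi(J,s(J))>\Pi(I,\sigma)/(c_0\Lambda), \tag{6}$$

where $c_0$ is given by the next lemma.

**Lemma 2.2.** There are constants $c_0\in(0,1)$ and $\kappa_0\ge2$, depending only on $d$, with the following property. Let $J,J'$ be halves of large intervals $\hat J,\hat J'$, with $J'$ equal to $J$ or to the right of it. Suppose that $E_\sigma(J)>0$, that $\eta(\hat J')\le2\eta(\hat J)$, and that the cores of $K^+_{\hat J}$ and $K^+_{\hat J'}$ intersect. Then, the smallest interval $H$ containing $J$ and $J'$ satisfies

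$$A_\sigma(H)\le\kappa_0\sigma^2|H|+C\Lambda\sigma|J|. \tag{7}$$

**Proof.** Write $H=[\alpha,\beta]$, $v=x(\beta)-x(\alpha)$, $\eta=\eta(\hat J)$, and $s=s(\hat J)$. Let $\Delta$ denote increments from $x(\alpha)$ to $x(\beta)$. If $\int_H\|e\|\ge\|v\|/2$, then $A_\sigma(H)\le0$. We may therefore assume the opposite, which gives

$$\bar g_H^Tv\le-\|v\|^2/(2|H|),\qquad\|\bar g_H\|\le2\|v\|/|H|. \tag{8}$$

By (5), $\|\bar g_J\|\le3s$. Since $Z(\hat J,s)\subset Z(I,\sigma)$, condition (6) yields

$$1\le\operatorname{vol}Z(I,\sigma)/\operatorname{vol}Z(\hat J,s)<c_0\Lambda\sigma/s. \tag{9}$$

In particular, $\eta=2s|J|\le2\Lambda\sigma|J|$.

Moving the base point of a $\delta$-subgradient by at most $\eta$ increases $\delta$ by at most $2\eta$. Thus,

$$P_{\hat J}\subset\partial_{3\eta}\varphi(x(\alpha)),\qquad P_{\hat J'}\subset\partial_{6\eta}\varphi(x(\beta)),$$

and likewise for $Q$ and $\psi$. Therefore, the affine functions

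$$\ell_1(p)=\Delta\varphi-p^Tv+3\eta,\qquad\ell_2(q)=\Delta\psi-q^Tv+3\eta,$$

$$\ell(z)=\Delta\varphi+\Delta\psi-z^Tv+6\eta+\varepsilon\|v\|/\Lambda$$

are nonnegative on $P_{\hat J}$, $Q_{\hat J}$, and $K^+_{\hat J}$, respectively, while $\ell\le18\eta+2\varepsilon\|v\|/\Lambda$ on $K^+_{\hat J'}$. Lemma 2.1(a) gives

$$0\le\ell\le C(\eta+\varepsilon\|v\|/\Lambda)\quad\text{on }K^+_{\hat J}. \tag{10}$$

Now $\Delta f-(p-q)^Tv=\ell_1(p)-\ell_2(q)\le\ell(p+q)$ for $p\in P_{\hat J}$ and $q\in Q_{\hat J}$. Taking the means of $p$ and $q$ over $J$, we obtain

$$A_\sigma(H)\le\bar g_J^Tv+C\sigma\|v\|+C\Lambda\sigma|J|. \tag{11}$$

If $s\|v\|\le\Lambda\sigma|J|$, this proves (7), because $\sigma\le s$.

Suppose that $s\|v\|>\Lambda\sigma|J|$. By (10),

$$|z^Tv|\le C(\Lambda|J|+\|v\|),\qquad z\in Z(\hat J,s).$$

The vector $u=\bar g_J-\bar g_H$ belongs to $K_I-K_I$ and has norm at most $b=3s+2\|v\|/|H|$. Since $b\ge\sigma$, we have $\Lambda u/b\in Z(I,\sigma)$. Lemma 2.1(b) and (9) imply that

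$$|u^Tv|\le Cc_0(\sigma/s)\,b\,(\Lambda|J|+\|v\|)\le Cc_0\big(\Lambda\sigma|J|+\sigma\|v\|+\|v\|^2/|H|\big).$$

Choose $c_0$ so that the last factor $Cc_0$ is at most $1/4$. Then (8) and (11) give

$$A_\sigma(H)\le-\|v\|^2/(4|H|)+C\sigma\|v\|+C\Lambda\sigma|J|.$$

Maximizing over $\|v\|$ proves (7). □

**Proof of Proposition 2.1.** Put $l^*=d+r+1$ and

$$\kappa_l=\kappa_0+l,\qquad\Lambda_0=c_0\Lambda/(2\kappa_{l^*})^{d+1},\qquad b_l=\delta\,[\Lambda\varepsilon^{-1}\log^2(1/\varepsilon)]^l.$$

We claim that, for $\varepsilon$ below a constant depending on $d$, for $0\le l\le l^*$, and for all $I$ and $\sigma\in[\varepsilon,1]$,

$$\Pi(I,\sigma)<\Lambda_0^l\ \text{ and }\ E_\sigma(I)>\kappa_l\sigma^2|I|\quad\Longrightarrow\quad\sigma|I|\le b_lV(I). \tag{12}$$

For $l=0$ there is nothing to prove, since $\Pi\ge1$. Assume (12) for $l-1$, write $\kappa=\kappa_{l-1}$, and let $I,\sigma$ satisfy the hypotheses for $l$. Call $J\subset I$ *bad* if $E_\sigma(J)>\kappa\sigma^2|J|$. We first show that

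$$\eta(J)\le Cb_{l-1}V(J),\qquad\text{if $J$ is bad and not large.} \tag{13}$$

This is clear if $\eta(J)\le\delta$. Otherwise, the second inequality in (6) fails. Put

$$\sigma'=\max\{\sigma,\omega(J)/(2\kappa|J|)\}.$$

Then $\sigma'\le1$ by (5), and

$$E_{\sigma'}(J)=E_\sigma(J)+(\sigma'-\sigma)\omega(J)>\kappa\sigma'^2|J|.$$

Also $1\le s(J)/\sigma'\le2\kappa$, so $Z(J,\sigma')\subset2\kappa Z(J,s(J))$ and

$$\Pi(J,\sigma')\le(2\kappa)^{d+1}\Pi(J,s(J))<\Lambda_0^{l-1}.$$

The induction hypothesis for $J,\sigma'$ gives (13).

We next show that every interval $I'\subset I$ satisfies

$$A_\sigma(I')\le\kappa\sigma^2|I'|+C\Lambda\log(1/\varepsilon)\,b_{l-1}V(I). \tag{14}$$

If $I'$ is not large, this follows from (13) and $A_\sigma\le E_\sigma\le3\omega$. Otherwise, bisect $I'$ repeatedly, splitting each interval as long as it is large. Since $x$ is uniformly continuous, this yields a finite partition. Each member $J$ is not large but is half of a large interval $\hat J$. Classify the bad members by $\lfloor\log_2\eta(\hat J)\rfloor$. By (9) and (13),

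$$\delta<\eta(\hat J)\le2\Lambda\sigma|J|\le\delta\varepsilon^{-C},$$

so there are at most $C\log(1/\varepsilon)$ classes.

Scan the partition from left to right, passing over members that are not bad. On reaching a bad member $J$, call it a *leader*. Let $J'$ be the last bad member of its class for which the cores of $K^+_{\hat J}$ and $K^+_{\hat J'}$ intersect. Merge the members from $J$ through $J'$, apply Lemma 2.2, and resume after $J'$.

Leaders of the same class have disjoint cores, all contained in $K_I^+$. Hence, their values $V(J)$ sum to at most $2^dV(I)$. By (13), the last term of (7) is at most $C\Lambda b_{l-1}V(J)$. Subadditivity now gives (14).

Split $I$ at two times that realize $\omega(I)$, and apply (14) to the at most three resulting intervals. This bounds $E_\sigma(I)$. Since $\kappa_l-\kappa=1$, we get

$$\sigma^2|I|\le C\Lambda\log(1/\varepsilon)\,b_{l-1}V(I).$$

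As $\sigma\ge\varepsilon$, this proves (12) for small $\varepsilon$.

Finally, take $I=[0,T]$ and $\sigma=\varepsilon=(\delta/T)^{1/(2\mu)}$. If $\varepsilon$ is not small, (4) follows from the trivial bound $4T+2\int\|e\|$. If it is small, then

$$\Pi(I,\varepsilon)\le2^d\Lambda^{d+r}<\Lambda_0^{l^*},\qquad V(I)\le(3\Lambda/\varepsilon)^d.$$

Were $E_\varepsilon(I)>\kappa_{l^*}\varepsilon^2T$, implication (12) would give

$$\varepsilon^{-2\mu}=T/\delta\le3^d\,\varepsilon^{-1-(2d+r+1)(1+1/r)}\log^{2l^*}(1/\varepsilon).$$

But $r\ge2$ and $r+2d/r<2\sqrt{2d}+1/r$, so $1+(2d+r+1)(1+1/r)<2\mu$. This is a contradiction for small $\varepsilon$. Thus $E_\varepsilon(I)\le\kappa_{l^*}\varepsilon^2T$, which implies (4). □

The remaining ingredient is the usual comparison with a differential inclusion (Refs. 5 and 6).

**Lemma 2.3.** Under Assumptions 2.1–2.3, the following statements hold.

(a) $\max_{0\le t\le1}[f(\theta(s+t))-f(\theta(s))]\to0$ as $s\to\infty$.

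(b) Given $c$ and $\rho>0$, there is an $\eta>0$ such that, if $s\ge1/\eta$ and $|f(\theta(t))-c|\le\eta$ on $[s,s+1]$, then $\theta(s)$ is within $\rho$ of a point of $S_c$.

(c) If $f(\theta(m))$ converges along the integers, then the conclusion of Theorem 2.1 holds.

**Proof.** Let $s_j\to\infty$. Up to a uniformly vanishing term, the curves $\theta(s_j+\cdot)$ on $[0,1]$ are equi-Lipschitz, with derivatives $-v_k$. Moreover, $\|\theta(t)-\theta_k\|\le a_k\|g_k\|\to0$ on $[t_k,t_{k+1}]$. Hence, a subsequence converges uniformly to a Lipschitz curve $x$, with weak convergence of these derivatives. Since $D$ has compact graph and convex values, Mazur's lemma gives $x'\in-D(x)$ almost everywhere. By the chain rule,

$$f(x(t))-f(x(0))=-\int_0^t\|x'\|^2.$$

This proves (a). If $f\circ x\equiv c$, then $x$ is constant and lies in $S_c$, which proves (b) by contradiction. Under the hypothesis of (c), part (a) shows that $f(\theta(t))$ converges, and (b) then applies. □

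**Proof of Theorem 2.1.** By Lemma 2.3(c), it suffices to show that $f(\theta(t))$ converges. If it does not, choose $c$ as in Assumption 2.4, strictly between its lower and upper limits. Choose $\rho>0$ so that $U$ contains all points of $\Theta$ within $2\rho$ of $S_c$. Take $\eta$ as in Lemma 2.3(b), small enough that there are arbitrarily late intervals $[\alpha,\beta]$ on which $f(\theta(t))$ passes from $c-\eta$ to $c+\eta$ without leaving that range.

Let $[m,m+1]\subset[\alpha,\beta-1]$, with $\alpha$ large. Then $U$ contains $\theta([m,m+1])$, and also $\theta_k$ for every step meeting $[m,m+1]$. Proposition 2.1, with $p(t)=p_k$, $q(t)=q_k$, and $e(t)=-e_k$ on $[t_k,t_{k+1})$, gives

$$f(\theta(m+1))-f(\theta(m))\le C\delta_m^{1/\mu}+C\int_m^{m+1}\|e\|.$$

The sum of these bounds tends to zero as $\alpha\to\infty$. The rest of $[\alpha,\beta]$ consists of at most three intervals of length at most one, to which Lemma 2.3(a) applies. Hence $2\eta\le o(1)$, a contradiction. □

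## 3. Convergence of the Sampling Algorithms

We now consider $f(\theta)=\mathbb E F(\theta,\xi)$, where $\xi$ has an arbitrary distribution. Uniform convergence of the generalized gradients is not assumed.

**Assumption 3.1.** $F=\Phi-\Psi$, where $\Phi$ and $\Psi$ are integrable in $\xi$, convex and $L(\xi)$-Lipschitz in $\theta\in\mathbb R^d$, and $\mathbb EL(\xi)^2<\infty$.

**Assumption 3.2.** With probability one (w.p.1), the iterates stay in $\Theta$, $\sum a_k=\infty$, and $a_k\le Ak^{-\gamma}$, where $A$ is a constant.

Put $\varphi=\mathbb E\Phi$, $\psi=\mathbb E\Psi$, and

$$D(\theta)=\mathbb E\,\partial F(\theta,\xi)=\{v:\ v^Tu\le\mathbb EF^\circ(\theta,\xi;u),\ \forall u\},$$

where $F^\circ$ is Clarke's directional derivative. This set contains $\partial f(\theta)$, with equality if $F(\cdot,\xi)$ is regular at $\theta$ w.p.1 (Ref. 2). It equals $\{\nabla f(\theta)\}$ if $F(\cdot,\xi)$ is continuously differentiable at $\theta$ w.p.1, as in Section 3 of Ref. 1. We treat two sampling schemes.

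(A) *One growing sample.* Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, with natural filtration $\mathscr F_n$. Let $1\le n_1\le n_2\le\cdots$ be finite stopping times tending to infinity. The point $\theta_1$ is fixed, $a_k$ and $g_k$ are $\mathscr F_{n_k}$-measurable, and

$$g_k\in n_k^{-1}\sum_{i\le n_k}\partial F(\theta_k,\xi_i).$$

This includes the generalized gradients of the sample average.

(B) *Fresh samples.* For some filtration $\mathscr G_k$, the variables $\theta_k$ and $a_k$ are $\mathscr G_k$-measurable, $\mathbb E[g_k|\mathscr G_k]\in D(\theta_k)$, and $\mathbb E[\|g_k\|^2|\mathscr G_k]$ is bounded by a constant. One new observation per step suffices.

**Theorem 3.1.** Suppose that Assumptions 3.1 and 3.2 hold with

$$\gamma>1-1/(d+\sqrt{2d}+5).$$

Then, under either scheme, w.p.1 the values $f(\theta_k)$ converge and every accumulation point $\theta^*$ of the iterates satisfies $0\in D(\theta^*)$.

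**Proof.** We may take $\gamma<1$. Then $\nu=\gamma/(1-\gamma)>\mu+2$, and we fix $\rho\in(2,\nu-\mu)$. By (3), the steps meeting $[m,m+1]$ have $a_k\le Cm^{-\nu}$.

Taking expectations in $F^\circ(\theta,\xi;u)\le\Phi'(\theta,\xi;u)+\Psi'(\theta,\xi;-u)$ shows that $D\subset\partial\varphi-\partial\psi$. For an open ball $O$, let $F_O(\xi;u)=\sup_{y\in O}F^\circ(y,\xi;u)$. This is a countable supremum of difference quotients, and it decreases to $F^\circ(\theta,\xi;u)$ as $O$ shrinks to $\theta$. By dominated convergence, the graph of $D$ is closed. Thus Assumption 2.1 holds. By Lemma 2.3(c), it remains to verify Assumptions 2.2 and 2.3 and the convergence of $f(\theta(m))$.

*Scheme (A).* The sample means of $L(\xi_i)$ are bounded w.p.1, so Assumption 2.2 holds. In pathwise estimates, constants may depend on this bound. Apply the strong law of large numbers to $F_O(\xi;u)$ for all rational balls $O$ and rational $u$. It follows that every accumulation point $(\theta,v)$ of $(\theta_k,g_k)$ satisfies $v^Tu\le\mathbb EF_O(\xi;u)$ whenever $\theta\in O$, and hence that $v\in D(\theta)$; compare Ref. 19. This is Assumption 2.3 with $w_k=0$.

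Normalize $\Phi$ and $\Psi$ to vanish at $\theta_1$. Let $\varphi^n,\psi^n,f^n$ be the averages of $\Phi,\Psi,F$ over the first $n$ observations. For $0<\delta\le1$, define

$$\zeta_n(\delta)=\max_{h\in\{\varphi^n-\varphi,\ \psi^n-\psi\}}\ \sup_{x,y\in\Theta}\frac{|h(x)-h(y)|}{\|x-y\|+\delta}.$$

Symmetrization and the maximal inequality for Rademacher sums (Ref. 20), applied to the pairs of a $(\delta/n)$-net of $\Theta$, give

$$\mathbb E\zeta_n(\del)^2\le Cn^{-1}\log(2n/\delta).$$

Being a seminorm of a sample mean, $\zeta_n(\delta)$ is a reverse submartingale. Put $N_m=\lceil m^\rho\rceil$ and $Z_m=\sup_{n\ge N_m}\zeta_n(m^{-\nu})$. Doob's inequality yields $\sum\mathbb EZ_m<\infty$.

For $n\ge N_m$, we have $\sup_\Theta|f^n-f|\le CZ_m$. Furthermore, if $p\in\partial\varphi^n(x)$ with $x\in\Theta$, then

$$\varphi(y)-\varphi(x)\ge p^T(y-x)-Z_m(\|y-x\|+m^{-\nu}),\qquad y\in\Theta.$$

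By the minimax theorem, $p$ is therefore within $Z_m$ of $\partial_{Z_mm^{-\nu}}\varphi(x)$. The same holds for $\psi$.

We handle smaller samples by a martingale decomposition familiar from Ref. 21; see also Ref. 11. Let $n(t)=n_k$ on $[t_k,t_{k+1})$, let $s_n$ be the first time at which $n(t)>n$, and put $z_n=\theta(s_n)$. Both $s_n$ and $z_n$ are $\mathscr F_n$-measurable. We have

$$\Delta_n:=f^{n+1}(z_n)-f^n(z_n)=\frac{F(z_n,\xi_{n+1})-f(z_n)}{n+1}+\frac{f(z_n)-f^n(z_n)}{n+1}.$$

The first terms are martingale differences with variances $O(n^{-2})$, and the second have summable expected absolute values. Let $\chi_n=1$ if $s_n\in(m,m+1]$ and $n<N_m$ for some $m\ge1$, and let $\chi_n=0$ otherwise. Since $\chi_n$ is $\mathscr F_n$-measurable, $\sum\chi_n\Delta_n$ converges w.p.1.

Put $Y_m=f^{n(m)}(\theta(m))$. The initial part of $[m,m+1]$ on which $n(t)<N_m$ consists of at most $N_m$ intervals with constant sample size $n$. Apply (4) to $f^n$ on each of them, with $\delta=Cm^{-\nu}$ and $e=0$. By concavity, the bounds add up to at most $C(N_mm^{-\nu})^{1/\mu}$.

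On the remaining part, apply (4) to $f$, with $\delta=Cm^{-\nu}$ and $\|e\|\le2Z_m$. Passing between $f$ and an $f^n$ with $n\ge N_m$ at its two ends costs at most $CZ_m$. Telescoping gives

$$Y_{m+1}-Y_m\le\sum_{s_n\in(m,m+1]}\chi_n\Delta_n+Cm^{-(\nu-\rho)/\mu}+CZ_m.$$

The right-hand sides form a convergent series and $Y_m$ is bounded, so $Y_m$ converges. Since $f^n\to f$ uniformly, $f(\theta(m))$ converges as well.

*Scheme (B).* Write $v_k=\mathbb E[g_k|\mathscr G_k]=p_k-q_k$, with $p_k\in\partial\varphi(\theta_k)$ and $q_k\in\partial\psi(\theta_k)$, and put $w_k=g_k-v_k$. Divide $[m,m+1]$ into intervals $J$ of length $\delta=1/\lceil m^{\nu-\rho}\rceil$. The event that step $k$ meets $J$ belongs to $\mathscr G_k$, so Doob's inequality gives $\mathbb EW(J)^2\le Cm^{-\nu}\delta$. Hence $W_m=\sum_JW(J)$ has expectation $O(m^{-\rho/2})$, and $\sum W_m<\infty$ w.p.1. Assumptions 2.2 and 2.3 follow.

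Let $x$ interpolate $\theta(\cdot)$ linearly between the endpoints of these intervals. If $W(J)\le\delta$, let $p,q$ on $J$ be the time averages of $p_k,q_k$ over $J$. These are $C\delta$-subgradients at $x(t)$, because the iterates involved are within $C\delta$ of $x(t)$. If $W(J)>\delta$, use the least-norm subgradients at $x(t)$. In both cases, $e=x'+p-q$ satisfies $\int_J\|e\|\le CW(J)$. By (4),

$$f(\theta(m+1))-f(\theta(m))\le Cm^{-(\nu-\rho)/\mu}+CW_m.$$

These bounds are summable, so $f(\theta(m))$ converges. □

## 4. Sharpness of the Stepsize Exponent

**Theorem 4.1.** There is an absolute constant $d_0$ such that, for every $d\ge d_0+2$, there exist a continuously differentiable function $f$ on $\mathbb R^d$ that is DC on every ball, and a bounded sequence

$$\theta_{k+1}=\theta_k-a_k\nabla f(\theta_k),$$

with the following properties:

(i) $\sum a_k=\infty$, and $a_k=O(k^{-\gamma})$ for every $\gamma<1-1/(d-d_0)$;

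(ii) $f(\theta_k)$ does not converge, and some accumulation point is not stationary.

The main task is to construct long ascending tracks. Each additional coordinate multiplies the length of a track by $M^2$, where $M$ measures the Lipschitz constant of the convex parts.

We use two published results. First, by Assouad's embedding theorem (Ref. 22), followed by inverse stereographic projection, there are an absolute constant $N$ and a $2\pi$-periodic map $\Gamma$ into the unit sphere of $\mathbb R^N$ such that

$$\|\Gamma(\alpha)-\Gamma(\beta)\|^2\asymp|\alpha-\beta|_\circ. \tag{15}$$

Here, $|\cdot|_\circ$ is the distance to $2\pi\mathbb Z$, and $\asymp$ denotes equality up to positive constant factors. This curve plays the role of Whitney's arc.

Second, let $b$ and $g$ be continuous scalar and vector functions on a compact set, with $b(y)>b(x)+g(x)^T(y-x)$ whenever $y\ne x$. By the theorem of Azagra and Mudarra (Ref. 23), $b$ extends to a convex, continuously differentiable function on the whole space whose gradient on the set is $g$.

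Given points $x_k$, values $b_k$, vectors $g_k$, and a convex function $h$ with chosen subgradients $p_k\in\partial h(x_k)$, write

$$R(j,k)=b_j-b_k-g_k^T(x_j-x_k),$$

$$\Delta_h(j,k)=h(x_j)-h(x_k)-p_k^T(x_j-x_k)\ge0.$$

In this section, constants may depend on an integer $m\ge0$, but not on $M$.

**Lemma 4.1.** For every integer $M\ge2$, there are an integer $T\asymp M^{2m}$, points $x_0,\dots,x_T\in\mathbb R^{N+m+1}$, values $b_0=0,b_1,\dots,b_T$, and a convex $CM$-Lipschitz function $h$ with chosen subgradients, such that the following statements hold with $g_k=x_k-x_{k+1}$:

(a) $\|g_k\|\le C$, $|b_{k+1}-b_k|\le C$, and $b_T\ge T/C$;

(b) $x_0=0$, $x_T=(0,\dots,0,\ell)$, and the last coordinate $\zeta_k$ of $x_k$ satisfies $\zeta_k\ge k/C$ and $\ell-\zeta_k\ge(T-k)/C$;

(c) $|R(j,k)|\le\Delta_h(j,k)$ for $0\le j\le T$ and $0\le k<T$.

**Proof.** For $m=0$, take $T=\ell=b_1=1$, $h=2\max\{\zeta,0\}$, and $p_0=0$.

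Suppose that a track for $m$ is given, and let $u$ denote the first $N$ coordinates. By (a) and (b), $\ell\asymp T$, and there is a constant $\vartheta>0$ such that $2\vartheta\|u_k\|\le\min\{\zeta_k,\ell-\zeta_k\}$. Put $\rho=\ell/\vartheta$ and $\omega_s=\Gamma(2\pi s/M)$, viewed as a vector in the $u$-coordinates. For $s=-1,\dots,M^2+1$, run successively through a cycle of four pieces:

1. the given track from $0$ to $x_T$;
2. the segment to $x_T+\rho\omega_s$, in $KT$ equal steps;
3. the segment to $\rho\omega_s$, in $2KT$ equal steps;
4. the segment back to $0$, in $KT$ equal steps.

Append a coordinate $y$, which increases by $6\lambda$ in each step of type 3 and decreases by $\lambda$ in every other step. In a step of type 1, let the value change by its old increment minus $\lambda^2$. In any other step, let it change by $-\|g_k\|^2$, where $g_k$ now includes the new coordinate.

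The increment of $\beta_k=b_k-\lambda y_k$ over one cycle is

$$b_T-2\rho^2/(KT)-\ell^2/(2KT)-84KT\lambda^2,$$

where $b_T$ is the gain of the given track. Choose the integer constant $K$ so that the two middle terms subtract at most $b_T/2$. Then choose $\lambda\asymp1$ to make the increment zero. Thus, $\beta_k$ is periodic.

The new track runs from the midpoint of piece 3 in cycle $0$ to the midpoint of piece 3 in cycle $M^2$. We translate its points and values to start at zero. Its length is of order $M^2T$, and its endpoints differ only in $y$. Half a piece of type 3 raises $y$ by $6\lambda KT$, whereas the other three pieces together lower it by at most $3\lambda KT$. This gives (b) and, with the periodicity of $\beta_k$, also (a).

We verify (c) before the translation. Suppose first that point $j$ lies on a closed piece of the same type as step $k$, in any cycle. For types 1, 2, and 4, the last component of $g_k$ is $\lambda$, so $R$ can be computed from $\beta$ and the old coordinates alone.

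For type 1, $R$ equals its old value. For types 2 and 4, $\beta$ is a constant minus or plus $\rho\|u\|/(KT)$, respectively. Hence $|R|\le C\Delta_{\|u\|}$, where we use the subgradient $\omega_s$ in cycle $s$.

For type 3, $R=0$ within one cycle, and $|R|\le CT|s-s'|$ between distinct cycles $s,s'$. Consider

$$h_2=M\|u\|^2/T+y^2/(MT).$$

If $|s-s'|\le M/2$, the first term and (15) give $\Delta_{h_2}\ge T|s-s'|/C$. If $|s-s'|>M/2$, then $|y_j-y_k|\ge T|s-s'|/C$, and the second term gives the same bound. Replacing $h_2$ by the maximum of its tangent planes at the points makes it $CM$-Lipschitz. Consequently, with $h_0=h+\|u\|+h_2$,

$$|R(j,k)|\le C\Delta_{h_0}(j,k)\quad\text{for equal types.} \tag{16}$$

Subgradients that have not been specified are arbitrary.

To compare different types, put $t=\vartheta\|u\|$ and $h_1=\max_iH_i$, where

$$H_1=0,\qquad H_2=t+\zeta-\ell,\qquad H_3=2t-\ell,\qquad H_4=t-\zeta.$$

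On pieces of type $i$, we have $h_1=H_i$, and we use a subgradient of $H_i$ for steps of that type. Direct substitution gives the following lower bounds for $h_1-H_i$ at point $j$.

| Piece containing $j$ | $i=1$ | $i=2$ | $i=3$ | $i=4$ |
|---|---|---|---|---|
| Type 1 | $0$ | $(\ell-\zeta)/2$ | $\ell/2$ | $\zeta/2$ |
| Type 2 | $t$ | $0$ | $\ell-t$ | $\ell$ |
| Type 3 | $\ell$ | $\ell-\zeta$ | $0$ | $\zeta$ |
| Type 4 | $t$ | $\ell$ | $\ell-t$ | $0$ |

If step $k$ has type $i$, then $\Delta_{h_1}(j,k)\ge(h_1-H_i)(x_j)$. Hence, by the table and (b), some point $j'$ on a piece of type $i$ satisfies $|j-j'|\le C\Delta_{h_1}(j,k)$. Both $R(\cdot,k)$ and $\Delta_{h_0}(\cdot,k)$ change by at most $CM$ per step. Applying (16) to $j'$, we obtain

$$|R(j,k)|\le C\Delta_{h_0}(j,k)+CM\Delta_{h_1}(j,k).$$

Thus (c) holds with the function $C(h_0+Mh_1)$. □

**Remark 4.1.** We may assume that $h$ vanishes near the origin. Indeed, replace it by the maximum of the chosen supporting planes of $h+\|x\|^2/T$ at $x_0,\dots,x_T$. By (b), only the plane at $x_0$ is active near the origin, and we subtract that plane.

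**Proof of Theorem 4.1.** Let $d_0=2N+3$ and $m=d-d_0-1$. We first construct points $X_k=(x,w,z)$ in

$$\mathbb R^{N+m+1}\times\mathbb R^N\times\mathbb R^2=\mathbb R^{d-1}.$$

*Step 1: The sequence.* For a large integer $P$ and a small $\kappa>0$, put

$$z_i=\kappa i^{-1/2}(\cos(2\pi i/P),\sin(2\pi i/P)),\qquad w_s=\Gamma(\log s).$$

For each sufficiently large integer $s$, define $n$ by $4^n\le s<4^{n+1}$, and put $\varepsilon=2^{-n}$. Take the track of Lemma 4.1 for $M=\lfloor2^n/n^2\rfloor$, of length $T=T_n$.

Piece $2s$ consists, for $0\le k\le T$, of the points and values

$$\big(\varepsilon x_k/T,\ w_s,\ z_{2s}+(k/T)(z_{2s+1}-z_{2s})\big),$$

$$\kappa^2\sin\log s+\varepsilon^2b_k/T-(k/T)\|z_{2s+1}-z_{2s}\|^2,$$

with stepsize $1/T$. For small $\kappa$, its final value exceeds $\kappa^2\sin\log(s+1)$ by an amount $G_s\asymp\varepsilon^2$.

Piece $2s+1$ goes straight to $(0,w_{s+1},z_{2s+2})$ in $T$ equal steps, while the value decreases linearly by $G_s$. Its length is $l_s\asymp\varepsilon$, and we assign it the stepsize $l_s^2/(TG_s)\asymp1/T$.

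Denote the concatenated points, values, and stepsizes by $X_k,b_k,a_k'$, and put $g_k=(X_k-X_{k+1})/a_k'$. From now on, $R$ and $\Delta$ refer to these data. On piece $i$, we have $\|g_k\|\le Ci^{-1/2}$. Within an odd piece, $R=0$. Within an even piece, $|R|\le\Delta_{h^n}$, where

$$h^n(x)=\varepsilon^2h(Tx/\varepsilon)/T$$

is $Cn^{-2}$-Lipschitz and vanishes near the origin.

*Step 2: Pairs in different pieces.* Let step $k$ lie in piece $i$ and point $j$ in piece $i'$. Suppose first that $|i-i'|\le P/2$. Let $\tau$ be the distance along the sequence from $j$ to piece $i$, with each piece counted as having length one. Comparison with the nearest endpoint of piece $i$ gives

$$|R(j,k)|\le\Delta_{h^n}(j,k)+C\varepsilon\tau/n,$$

where $n$ and $\varepsilon$ correspond to piece $i$.

Let $\pi(z)$ be the gauge of the regular polygon whose vertices are the $P$th roots of unity. It is linear on the sector containing piece $i$. With the corresponding subgradient, $\Delta_\pi(j,k)$ is at least a constant times the distance of the $z$-component of $X_j$ from that sector. Hence $\Delta_\pi(j,k)\ge\varepsilon\tau/C$.

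Let $h^*=G\circ\pi$, where $G$ is convex and increasing, with $G'(t)=1/\log(1/t)$ for small $t>0$. Then $\Delta_{h^*}(j,k)\ge\varepsilon\tau/(Cn)$. Therefore,

$$|R(j,k)|\le\Delta_{h^n}(j,k)+C\Delta_{h^*}(j,k).$$

Suppose next that $|i-i'|>P/2$, and let $i_-,i_+$ be the smaller and the larger index. We claim that

$$|\log i-\log i'|_\circ+1/i_-\le C\|X_j-X_k\|^2. \tag{17}$$

On piece $i$, the component $w$ is within $Ci^{-1/2}$ of $\Gamma(\log(i/2))$, with an absolute constant $C$. If $i_+\le4i_-$, then $\log(i_+/i_-)\ge P/(8i_-)$, and (15) gives (17) once $P$ is large enough. If $i_+>4i_-$, the norms of the $z$-components differ by at least $i_-^{-1/2}/C$, and (17) again follows from (15).

The values on piece $i$ are within $C/i$ of $\kappa^2\sin\log(i/2)$. Together with the bound on $g_k$, inequality (17) gives $|R(j,k)|\le C\|X_j-X_k\|^2$.

*Step 3: Interpolation.* The convex function $H=C(\sum_nh^n+h^*+\|X\|^2)$ now satisfies

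$$|R(j,k)|+\|X_j-X_k\|^2\le\Delta_H(j,k),\qquad\text{for all }j,k. \tag{18}$$

The points are distinct, by Step 2 and because $z$ is injective on each piece. Their accumulation set is the curve $\{(0,\Gamma(\alpha),0):\alpha\in\mathbb R\}$, which contains none of them.

The data $(b_k,g_k)$ extend continuously to this curve as $(\kappa^2\sin\alpha,0)$. The chosen subgradients of $H$ also extend continuously, since those of $\sum h^n+h^*$ tend to zero as $(x,z)\to0$. Thus (18) persists on the closure.

Apply the extension theorem to the data of $H$, and to their sum with $(b,g)$. The difference $f_0$ of the two extensions is continuously differentiable and DC, and

$$f_0(X_k)=b_k,\qquad X_{k+1}=X_k-a_k'\nabla f_0(X_k).$$

Each piece has duration of order one, so $\sum a'_k=\infty$. During stage $n$, we have $a_k'\asymp1/T_n$ and $k\le C4^nT_n$, where $T_n=4^{mn(1+o(1))}$. Hence $a_k'=O(k^{-\gamma})$ for every

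$$\gamma<m/(m+1)=1-1/(d-d_0).$$

*Step 4: A nonstationary accumulation point.* Add a final coordinate $v$, and define

$$f(X,v)=(3-v)\kappa^{-2}f_0(X)+v^4/4-v^2/2.$$

This function is continuously differentiable, and it is DC on balls by Ref. 3. Put $c_k=\kappa^{-2}b_k$, so that $c_k=\sin\log s+o(1)$ on pieces $2s$ and $2s+1$. With $a_k=\kappa^2a_k'/(3-v_k)$, gradient descent on $f$ reproduces $X_k$, and

$$v_{k+1}=v_k-a_k(v_k^3-v_k-c_k).$$

Start with $v=0$, late enough that $|c_k|\le2$ and the stepsizes are small. Then $|v_k|\le2$ throughout, because the increment points inward near $\pm2$. Thus $a_k\asymp a_k'$, and (i) holds.

If every accumulation point were stationary, then $v_k^3-v_k-c_k\to0$. Consider a late stretch on which $\sin\log s$ increases from nearly $-1$ to nearly $1$. There, $v_k$ must pass from below $-1$ to above $1$, with vanishing increments. It comes close to $-1/2$ and later to $1/2$. At those times, $c_k$ is close to $3/8$ and to $-3/8$, respectively, which contradicts the monotonicity of $\sin\log s$.

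Hence, some accumulation point is not stationary. By Lemma 2.3(c), the values do not converge. □

**Remark 4.2.** With $f_k=f$, this example satisfies Assumptions 2.1–2.4 of Ref. 1. Thus, Assumption 2.5 of that paper cannot simply be deleted. The example is also an instance of both schemes of Section 3, which proves the lower bound in (2). By Remark 2.1, the number $\mu$ in Theorem 2.1 and Proposition 2.1 cannot be replaced by one smaller than $d-d_0-1$.

## 5. Conclusions

The convergence theorem of Ref. 1 has been extended to DC performance functions with arbitrary sets of critical values. For independent observations, the extension requires neither differentiability, nor uniform convergence of the generalized gradients, nor a rate of growth of the sample. In exchange, the stepsizes must decrease fast enough, and the critical exponent is $1-1/d+O(d^{-3/2})$. In particular, stepsizes of order $1/k$ work in every dimension, whereas no fixed exponent $\gamma<1$ does. The exact value of $\gamma_d$ within the bounds (2) remains open.

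## References

1. Shapiro, A., and Wardi, Y., *Convergence Analysis of Gradient Descent Stochastic Algorithms*, Journal of Optimization Theory and Applications, Vol. 91, pp. 439–454, 1996.
2. Clarke, F. H., *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
3. Hartman, P., *On Functions Representable as a Difference of Convex Functions*, Pacific Journal of Mathematics, Vol. 9, pp. 707–713, 1959.
4. Ermoliev, Y. M., and Norkin, V. I., *Stochastic Generalized Gradient Method for Nonconvex Nonsmooth Stochastic Optimization*, Cybernetics and Systems Analysis, Vol. 34, pp. 196–215, 1998.
5. Benaïm, M., Hofbauer, J., and Sorin, S., *Stochastic Approximations and Differential Inclusions*, SIAM Journal on Control and Optimization, Vol. 44, pp. 328–348, 2005.
6. Davis, D., Drusvyatskiy, D., Kakade, S., and Lee, J. D., *Stochastic Subgradient Method Converges on Tame Functions*, Foundations of Computational Mathematics, Vol. 20, pp. 119–154, 2020.
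7. Bolte, J., Le, T., and Pauwels, E., *Subgradient Sampling for Nonsmooth Nonconvex Minimization*, SIAM Journal on Optimization, Vol. 33, pp. 2542–2569, 2023.
8. Tadić, V. B., and Doucet, A., *Asymptotic Bias of Stochastic Gradient Search*, Annals of Applied Probability, Vol. 27, pp. 3255–3304, 2017.
9. Bertsekas, D. P., and Tsitsiklis, J. N., *Gradient Convergence in Gradient Methods with Errors*, SIAM Journal on Optimization, Vol. 10, pp. 627–642, 2000.
10. Li, X., and Milzarek, A., *A Unified Convergence Theorem for Stochastic Optimization Methods*, Advances in Neural Information Processing Systems, Vol. 35, 2022.
11. Atenas, F., Jofré, A., Pérez-Aros, P., and Torregrosa-Belén, D., *A Proximal Subgradient Method for Nonconvex Stochastic Optimization under the Kurdyka–Łojasiewicz Condition*, arXiv:2608.05460, 2026.
12. Lai, L., and Song, M., *On the Diameter of Subgradient Sequences in O-Minimal Structures*, arXiv:2511.06868, 2025.
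13. Chzhen, E., and Schechtman, S., *On Convergence Rates of Subgradient Descent on Semialgebraic Functions*, arXiv:2604.17060, 2026.
14. Whitney, H., *A Function Not Constant on a Connected Set of Critical Points*, Duke Mathematical Journal, Vol. 1, pp. 514–517, 1935.
15. Hurley, M., *Chain Recurrence, Semiflows, and Gradients*, Journal of Dynamics and Differential Equations, Vol. 7, pp. 437–456, 1995.
16. Ríos-Zertuche, R., *Examples of Pathological Dynamics of the Subgradient Method for Lipschitz Path-Differentiable Functions*, Mathematics of Operations Research, Vol. 47, pp. 3184–3206, 2022.
17. Bolte, J., and Pauwels, E., *Conservative Set Valued Fields, Automatic Differentiation, Stochastic Gradient Methods and Deep Learning*, Mathematical Programming, Vol. 188, pp. 19–51, 2021.
18. Bonnesen, T., and Fenchel, W., *Theory of Convex Bodies*, BCS Associates, Moscow, Idaho, 1987.
19. Shapiro, A., and Xu, H., *Uniform Laws of Large Numbers for Set-Valued Mappings and Subdifferentials of Random Functions*, Journal of Mathematical Analysis and Applications, Vol. 325, pp. 1390–1399, 2007.
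20. van der Vaart, A. W., and Wellner, J. A., *Weak Convergence and Empirical Processes*, Springer, New York, 1996.
21. Mairal, J., Bach, F., Ponce, J., and Sapiro, G., *Online Learning for Matrix Factorization and Sparse Coding*, Journal of Machine Learning Research, Vol. 11, pp. 19–60, 2010.
22. Assouad, P., *Plongements Lipschitziens dans $\mathbb R^n$*, Bulletin de la Société Mathématique de France, Vol. 111, pp. 429–448, 1983.
23. Azagra, D., and Mudarra, C., *Whitney Extension Theorems for Convex Functions of the Classes $C^1$ and $C^{1,\omega}$*, Proceedings of the London Mathematical Society, Vol. 114, pp. 133–158, 2017.
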